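# Trading Equivalence Queries for Membership Queries in Learning Omega-Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular language $L$ can be learned through the DFA for $\{u\$v \mid uv^\omega\in L\}$, but each equivalence query is expensive. We determine how many of these queries can be avoided. Fix an alphabet of size $\sigma\ge2$. Suppose the DFA is known to have at most $m$ states before the marker and at most $n\ge3$ states after it, and let $N=m+n$. With $E$ equivalence queries, the optimal worst-case number of membership queries is $\sigma^{(1+o(1))\lambda}$, where $\lambda=m/(E+1)+\sqrt{n/(E+1)}$, provided that $\lambda/\log N\to\infty$. For polynomial-time learners, the optimal worst-case number of equivalence queries is $\Theta(m/\log N+n/\log^2N)$. The lower bounds on queries allow randomization, arbitrary Büchi conjectures, and unlimited computation, so a saturation checker cannot circumvent them.

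## 1 Introduction

Learning-based compositional verification obtains an assumption by questioning a model checker. Farzan, Chen, Clarke, Tsay, and Wang [11] supplied the learner needed for liveness properties. Given a teacher for an ω-regular language $L$, they run Angluin's algorithm [2] on the regular language
$$L_\$=\{u\$v\mid uv^\omega\in L\}$$
and convert its conjectures into Büchi automata.

The two kinds of query differ greatly in cost. A *membership query* concerns one ultimately periodic word. An *equivalence query* compares two Büchi automata, and the algorithm may ask one for each state of the DFA for $L_\$$. Farzan et al. therefore propose to exploit *saturation*: $L_\$$ treats all representations of an infinite word alike, so a conjecture that does not can be refuted without an equivalence query. They give a partial test for saturation and suggest a complete one as a way to improve their algorithm. Bohn, Li, Löding, and Schewe [5] have since shown that this decision problem is PSPACE-complete. This leaves the question of how many queries saturation can save, whatever it costs to check.

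We answer this question in terms of the DFA for $L_\$$. Let it have at most $m$ states before the marker and at most $n\ge 3$ states after it, and let $N=m+n$. Over a fixed alphabet of size $\sigma\ge2$, let $\mu(m,n,E)$ be the least worst-case number of membership queries of a deterministic learner that knows $m,n$ and asks at most $E$ equivalence queries. With
$$\lambda=\frac{m}{E+1}+\sqrt{\frac{n}{E+1}},\tag{1}$$
we prove
$$\lambda-O(\log N)\;\le\;\log_\sigma\bigl(\mu(m,n,E)+1\bigr)\;\le\;\lambda+O\bigl(\lambda^{2/3}\log^{1/3}N+\log N\bigr).\tag{2}$$
The states after the marker thus contribute only their square root, with leading constant 1. For instance, prefix-independent languages, such as fairness conditions, have $m=1$. Given $n$, they can be identified with $\sigma^{(1+o(1))\sqrt n}$ membership queries and no equivalence query.

The closest earlier result is the trade-off for DFAs of Balcázar, Díaz, Gavaldà, and Watanabe [4]. Substituting their learner into [11] gives the best previous bounds that we know of in these parameters. The table compares them with ours, omitting lower-order terms in exponents.

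| | From [4] and [11] | This paper (tight) |
|---|---|---|
| Membership queries, given $E$ equivalence queries | $\sigma^{(m+n)/(E+1)}$ | $\sigma^{m/(E+1)+\sqrt{n/(E+1)}}$ |
| Equivalence queries in polynomial time | $O((m+n)/\log N)$ | $\Theta(m/\log N+n/\log^2N)$ |

Learners based on families of DFAs [3, 12] can be measured by other sizes, sometimes much smaller than $N$. We do not determine the trade-off for those measures.

Our upper bound rests on a new test set in the style of Vasilevskii [15] and Chow [8]. To detect faults that use $d$ extra states, their method needs a factor $\sigma^d$. For extra states after the marker, we reduce this factor to about $\sigma^{\sqrt d}$. The proof uses only invariance under moving the marker. This part of saturation was isolated by Ciancia and Venema [9] and can be checked in polynomial time [5]. Testing a conjecture before submitting it is the strategy of [4]. Our lower bound adapts the hidden-password arguments of [1, 4].

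## 2 Preliminaries

The alphabet $\Sigma$ is fixed, contains a letter $0$, and has size $\sigma\ge2$. Hidden constants may depend on $\sigma$, and $\log$ means $\log_2$. The word $yx$ is a *rotation* of $xy$. A finite word has *period* $p$ if any two of its letters at distance $p$ are equal.

A *lasso* is a word $u\$v$ with $u\in\Sigma^*$ and $v\in\Sigma^+$. Its *class* $[u\$v]$ consists of all lassos $u'\$v'$ with $u'v'^\omega=uv^\omega$. A *lasso language* is a regular set of lassos. For such a language $R$ and words $u,x\in\Sigma^*$, put
$$R[u]=\{w\mid uw\in R\},\qquad R[u,x]=\{y\mid u\$xy\in R\}.$$
These sets are the *stem states* and the *loop states* of $R$. Their numbers are $m(R)$ and $n(R)$. The size of the minimal DFA for $R$ differs from $m(R)+n(R)$ by at most one.

**Theorem 1.** *(Büchi) [6] Two ω-regular languages with the same ultimately periodic words are equal.*

**Theorem 2.** *(Calbrix, Nivat, and Podelski) [7] If $L$ is ω-regular, then $L_\$$ is a lasso language.*

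Let $\mathcal C(m,n)$ be the class of ω-regular languages $L$ with $m(L_\$)\le m$ and $n(L_\$)\le n$. A learner may ask whether $uv^\omega\in L$. It may also submit a Büchi automaton, which the teacher either accepts as correct or refutes by an ultimately periodic word. The learner must output a Büchi automaton for $L$, but need not have it confirmed.

**Theorem 3.** *(Farzan et al.) [11, Propositions 3 and 4, Appendix A.2] From a DFA for a lasso language $R$, one can construct in polynomial time a Büchi automaton whose language $\omega(R)$ contains $uv^\omega$ if $[u\$v]\subseteq R$, and excludes it if $[u\$v]\cap R=\emptyset$. A finite automaton for $[u\$v]$ can also be constructed in polynomial time.*

It follows that $\omega(L_\$)=L$. Moreover, from a word $uv^\omega$ in the symmetric difference $\omega(R)\triangle L$, one obtains in polynomial time a lasso in $R\triangle L_\$$.

**Theorem 4.** *(Angluin; Rivest and Schapire) [2, 14] There is a learner for regular languages that, on a target with an $s$-state DFA, makes at most $s$ conjectures, each with at most $s$ states. It asks $O(s^2)$ membership queries apart from counterexample analysis. Analyzing a counterexample $w$ means finding $i$ with $f(i)\ne f(i+1)$, for a function $f:\{0,\dots,|w|\}\to\{0,1\}$ with $f(0)\ne f(|w|)$ whose values are answers to specified membership queries. With binary search, the running time is polynomial in $s$ and the longest counterexample.*

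## 3 Testing Shift-Closed Languages

**Definition 1.** *A lasso language $R$ is* shift-closed *if, for all $u,x,y\in\Sigma^*$,*
$$u\$xy\in R\iff ux\$yx\in R.$$

Every $L_\$$ is shift-closed. It suffices to check the condition when $x$ is a letter. For each stem state and each letter, this is an equivalence test between two DFAs reading $y$. Hence a violation, if there is one, can be found in polynomial time [5].

*Example 1.* A DFA can hide a password of length $b$ in about $b$ states. Suppose instead that the password is a period, so that $L=\Sigma^*t^\omega$ for a primitive word $t$ of length $b$. After the marker, the DFA for $L_\$$ must remember both where it entered $t$ and where it is now. This takes at least $b^2$ states. We will show that shift-closed languages have no substantially cheaper way to hide a period.

Fix a shift-closed language $H$, and in this section write $m=m(H)$ and $n=n(H)$. From its minimal DFA, compute the following sets, using shortest witnesses.

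- $U$ contains one word $u$ for each stem state $H[u]$. In particular, $\epsilon\in U$.
- $Z$ contains at most $m^2$ lassos, and distinct stem states differ on $Z$.
- $P$ contains one pair $(u,x)$, with $u\in U$ and $|x|<n$, for each loop state $H[u,x]$. Let $X$ be the set of second components.
- $Y$ contains $\epsilon$ and has at most $n^2$ words, each of length at most $n$. Distinct loop states differ on $Y$.

We describe periods by programs in the manner of Ziv and Lempel [16]. A *program* writes a word from left to right using three kinds of instruction. A *literal* appends a letter. A *lookup* appends a word of $X\cup Y$. A *copy* appends a specified number of letters, read one at a time starting from a specified earlier position. A copy may overlap its own output.

**Definition 2.** *Fix an integer $k\ge1$ and put $c=k^2+3$. For an integer $r\ge0$, put $\kappa=\lfloor r/k\rfloor+1$. The set $V_r$ consists of the nonempty words of length at most $c\kappa(n+r^2)$ that have a program with at most $r+4\kappa+2$ literals and at most $2c$ other instructions.*

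A program is specified by its string of literals and by the positions and arguments of its other instructions. Therefore
$$|V_r|\le(n+r+k)^{O(k^2)}\,\sigma^{(1+4/k)r}.$$
For an integer $\Lambda\ge1$, the *test set of depth $\Lambda$*, written $T(H,\Lambda)$, consists of the lassos in the three sets
$$T_1=U\Sigma^{\le\Lambda+1}Z,\qquad T_2=\{u\$xy\mid(u,x)\in P,\ y\in Y\},\qquad T_3=\bigcup_{a=0}^{\Lambda}U\Sigma^{\le a}\,\$\,V_{\Lambda-a}.$$
Its size is at most
$$(m+n+\Lambda+k)^{O(k^2)}\,\sigma^{(1+4/k)\Lambda},\tag{3}$$
and it can be listed in time polynomial in this bound. The following lemma is the main step in showing that these tests suffice.

**Lemma 1.** *Let $K\ne H$ be shift-closed and agree with $H$ on $T_2$. If $n(K)\le n(H)+r^2$, then some lasso $u\$v\in H\triangle K$ has $v\in V_r$.*

*Proof.* The proof is given in Appendix A.1. □

**Theorem 5.** *Let $K\ne H$ be shift-closed and agree with $H$ on $T(H,\Lambda)$. Then $a=m(K)-m(H)$ and $d=n(K)-n(H)$ are nonnegative, and $a+\sqrt d>\Lambda$.*

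*Proof.* Agreement on $T_1$ and $T_2$ shows that the elements of $U$ and of $P$ reach pairwise distinct states of $K$. Hence $a,d\ge0$. Suppose that $a+\sqrt d\le\Lambda$.

The set of stem states of $K$ reached by $U\Sigma^{\le i}$ has $m$ elements for $i=0$. Since $\epsilon\in U$, it grows strictly with $i$ until it contains all stem states. Thus $U\Sigma^{\le a}$ reaches them all.

We claim that every $u\in\Sigma^*$ has a representative $u'\in U\Sigma^{\le a}$ with $K[u']=K[u]$ and $H[u']=H[u]$. This holds for $\epsilon$. Suppose $u'$ represents $u$, and let $x$ be a letter. Choose $u''\in U\Sigma^{\le a}$ with $K[u'']=K[u'x]$. By agreement on $T_1$, the states $H[u'']$ and $H[u'x]$ coincide on $Z$, so they are equal. Hence $u''$ represents $ux$.

Apply Lemma 1 with $r=\Lambda-a$, and replace the stem of the resulting lasso by its representative. This gives a lasso of $T_3$ in $H\triangle K$, a contradiction. □

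## 4 Learning with Few Equivalence Queries

We run the learner of Theorem 4 on $L_\$$. We also keep a growing set $\mathcal S$ of lassos whose membership in $L_\$$ is known.

**Membership Queries:** As in [11], a query $u\$v$ is passed to the teacher as $uv^\omega$. A word that is not a lasso receives the answer "no".

**Equivalence Queries:** A conjecture with language $H$ goes through the following steps until one of them returns a counterexample.

1. If $H$ contains a word that is not a lasso, return that word.
2. If $H$ is not shift-closed, find lassos $u\$xy$ and $ux\$yx$ that it treats differently. One membership query shows which is misclassified. Return it.
3. Query all lassos in $T(H,\Lambda)$ and add them to $\mathcal S$. If $H$ misclassifies a lasso of $\mathcal S$, return it.
4. Submit $\omega(H)$ to the teacher, and stop if it is correct. Otherwise convert the teacher's counterexample into a lasso in $H\triangle L_\$$, add this lasso to $\mathcal S$, and return it.

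Only step 4 uses an equivalence query. From now on, $m$ and $n$ bound the numbers of states of the target, and $N=m+n$.

**Lemma 2.** *Suppose that $j\ge1$ conjectures different from $L_\$$ reach step 4, each after tests of depth at least $\Lambda$. Then $\Lambda<m/j+\sqrt{n/j}$.*

*Proof.* Call them $H_1,\dots,H_j$ in order, and put $H_{j+1}=L_\$$. All are shift-closed. Both $H_i$ and $H_{i+1}$ agree with the target on the test set of $H_i$. They are different: for $i<j$ the counterexample to $H_i$ was added to $\mathcal S$, and for $i=j$ this is assumed.

Let $a_i$ and $d_i$ be the increases in the numbers of stem and loop states from $H_i$ to $H_{i+1}$. By Theorem 5 they are nonnegative, and $a_i+\sqrt{d_i}>\Lambda$. Their sums are at most $m$ and $n$. The Cauchy–Schwarz inequality gives
$$j\Lambda<\sum_i a_i+\sum_i\sqrt{d_i}\le m+\sqrt{jn}.\qquad\square$$

**Theorem 6.** *Given $m,n,E$ and an integer $1\le k\le N$, a deterministic learner identifies every language in $\mathcal C(m,n)$ with at most $E$ equivalence queries and*
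$$N^{O(k^2)}\,\sigma^{(1+4/k)\lambda}$$
*membership queries, where $\lambda$ is defined by (1).*

*Proof.* Use depth $\Lambda=\lceil\lambda\rceil$. Once $E$ conjectures have been refuted in step 4, Lemma 2 shows that the next conjecture $H$ to reach this step equals $L_\$$. Output $\omega(H)$ without submitting it.

There are at most $N+1$ conjectures, each with at most $N+1$ states. Thus (3) and Theorem 4 bound all membership queries except those used in counterexample analysis. Binary search would add $O(N\log\chi)$ queries, where $\chi$ is the length of the longest counterexample returned to the DFA learner.

We remove the dependence on $\chi$ by halving [13], at the expense of running time. Keep the list of all DFAs with at most $N+1$ states that are consistent with the answers so far. Initially it has $2^{O(N\log N)}$ members. To analyze a counterexample $w$, first query $f(0)$ and $f(|w|)$. Let $\hat f(i)$ be the value of $f(i)$ predicted by a majority of the list, with ties broken arbitrarily. Choose $i$ with $\hat f(i)\ne\hat f(i+1)$, and query $f(i)$ and $f(i+1)$. If these values differ, the analysis is complete. Otherwise at least half of the list is eliminated, and we repeat. Over the whole run, this costs $O(N\log N)$ queries. □

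**Theorem 7.** *Without knowing $m$ or $n$, a deterministic learner identifies every language in $\mathcal C(m,n)$ with $O(m/\log N+n/\log^2N)$ equivalence queries, in time polynomial in $N$ and the longest counterexample.*

*Proof.* Use binary search and $k=1$. While preparing the $i$-th equivalence query, use depth $\lceil\log(i+1)\rceil$. Since $i\le N+1$, bound (3) is polynomial in $N$, and the time bound follows.

Suppose that $j\ge1$ refuted queries have index greater than $\sqrt N$. Their tests had depth at least $\frac12\log N$. By Lemma 2, one of $m/j$ and $\sqrt{n/j}$ exceeds $\frac14\log N$. Hence
$$j<\max\{4m/\log N,\ 16n/\log^2N\}.$$
There are at most $\sqrt N+1=O(N/\log^2N)$ other equivalence queries. □

## 5 Limits of the Optimization

We now show that other learners cannot do substantially better.

**Theorem 8.** *There is a constant $\gamma$, depending only on $\sigma$, with the following property. Let $m\ge1$, $n\ge3$, and $E,M\ge0$ be integers with $M+1\le N^{-\gamma}\sigma^\lambda$. For every randomized learner there are a target in $\mathcal C(m,n)$ and a teacher such that, with probability at least $2/3$, both of the following hold:*

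- *The learner does not identify the target within $M$ membership queries and $E$ equivalence queries.*
- *Every counterexample $uv^\omega$ that it receives within these budgets has $|uv|\le N$.*

The target will contain $g=E+1$ independent secrets. If $g>N$, then $\lambda<2$ and the hypothesis fails for large $\gamma$. We may therefore assume $g\le N$. Put
$$a=\max\{0,\lfloor(m-2)/g\rfloor\},\qquad\beta=\sqrt{n/g},\qquad\tau=\lceil\log_\sigma(4N^2)\rceil.$$
If $\beta\ge3\tau$, let $b=\lfloor\beta\rfloor-\tau$ and $\Theta=\Sigma^b$. Otherwise let $b=1$ and $\Theta=\{0\}$. In both cases, $a\ge m/g-3$ and $|\Theta|\ge\sigma^{\beta-3\tau}$.

A *lock* is a language $s\Sigma^*t^\omega$ with $s\in\Sigma^a$ and $t\in\Theta$. Two locks are equal if their words $s$ coincide and their words $t$ are rotations of each other. Otherwise they are disjoint.

Choose $s_1,t_1,\dots,s_g,t_g$ independently and uniformly, and put
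$$C_i=s_i\Sigma^*t_i^\omega,\qquad L=C_1\cup\dots\cup C_g.$$
The probability that $C_i$ equals any given lock is at most
$$\rho=\frac{b}{\sigma^a|\Theta|}\le N^{O(1)}\sigma^{-\lambda}.$$

**Lemma 3.** *With probability at least $3/4$, the language $L$ belongs to $\mathcal C(m,n)$.*

*Proof.* The proof is given in Appendix A.2. □

*Proof of Theorem 8.* Stop the learner when it is about to exceed either budget. Order the locks, and fix a word $\xi_C=st^\omega$ in each lock $C$, with $|st|=a+b\le N$.

A membership query *probes* the lock containing the queried word, if there is one. An automaton, whether submitted or output, *probes* the first $g+1$ locks $C$ whose word $\xi_C$ it accepts, or all such locks if there are fewer. A run makes at most $M+g(g+1)$ probes. An automaton for $L$ probes exactly $C_1,\dots,C_g$.

The teacher answers an incorrect conjecture by the first applicable rule.

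1. If some probed lock is not among $C_1,\dots,C_g$, return $\xi_C$ for the first such lock $C$.
2. If some $C_i$ is not probed, return $\xi_{C_i}$ for the least such $i$.
3. Return any counterexample.

Rule 1 is valid because distinct locks are disjoint. When rule 2 is used, at most $g$ locks are probed, so the conjecture does reject $\xi_{C_i}$.

We compare this run with an *imaginary run* using the same random choices. In it, after $j$ equivalence queries have been answered, membership queries are answered according to $C_1\cup\dots\cup C_j$. The next equivalence query is answered by rules 1 and 2 applied to $C_1,\dots,C_j$, and by $\xi_{C_{j+1}}$ if neither rule applies.

Fix $i\le g$. The probes of the imaginary run made while fewer than $i$ equivalence queries have been answered depend only on the learner's coins and on $C_1,\dots,C_{i-1}$. They include $C_i$ with probability at most $(M+g(g+1))\rho$. The probability that this happens for some $i$ is at most
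$$g\,(M+g(g+1))\,\rho\le N^{O(1)}(M+1)\,\sigma^{-\lambda}\le\tfrac14,$$
if $\gamma$ is large enough.

Suppose it happens for no $i$. Then a query or output made after $j\le E$ answers to equivalence queries probes none of $C_{j+1},\dots,C_g$. Thus all imaginary membership answers are true. Every submitted or output automaton is incorrect, since it does not probe $C_g$. Each imaginary counterexample is the one given by rule 1 or rule 2 of the real teacher. By induction the two runs coincide, and both conclusions of the theorem hold.

By Lemma 3, the exceptional event has probability at most $1/3$ conditional on $L\in\mathcal C(m,n)$. Some fixed choice of locks with $L\in\mathcal C(m,n)$ therefore gives the required target and teacher. □

**Corollary 1.** *For $m\ge1$ and $n\ge3$, estimate (2) holds. Furthermore, suppose that a learner for $\mathcal C(m,n)$ keeps its number of membership queries within a fixed polynomial in $N$ and the longest counterexample received so far. Then its worst-case number $E$ of equivalence queries satisfies*
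$$E+1=\Omega(m/\log N+n/\log^2N).$$

*Proof.* The lower bound in (2) follows from Theorem 8. The upper bound is Theorem 6 with $k=\lceil(\lambda/\log N)^{1/3}\rceil$. For the last assertion, Theorem 8 with $M=N^{O(1)}$ forces $\lambda=O(\log N)$. By (1), we have $E+1\ge m/\lambda$ and $E+1\ge n/\lambda^2$. □

## 6 Conclusions and Future Work

Over a fixed alphabet, and with size measured by the DFA for $L_\$$, we have found the leading term of the trade-off between the two kinds of query. Saturation replaces the loop-state term in the exponent by its square root. The polynomial-time shift check, combined with suitable tests, attains this gain. A complete saturation checker could improve only lower-order terms of the worst-case exponent, or constant factors in the number of equivalence queries of a polynomial-time learner.

We do not know whether the error term in (2) can be reduced to $O(\log N)$. Our test sets also carry large polynomial factors, which would have to be reduced before use in a verification tool. The corresponding trade-off for the more succinct families of DFAs is a natural next question.

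## A Appendix

### A.1 Proof of Lemma 1

We use the notation of Section 3, so $n=n(H)$, $c=k^2+3$, and $k\kappa>r$. The plan is to choose a suitably minimal period on which $H$ and $K$ differ. If no such period had a short program, the cyclic factors of the minimal one would occupy more than $r^2$ extra states.

The language $\Delta=H\triangle K$ is nonempty and shift-closed. Hence
$$D=\{v\mid u\$v\in\Delta\text{ for some }u\}$$
is nonempty and closed under rotation. We must show that $D$ meets $V_r$.

Call a word $x$ *quiet* if $xy\notin D$ for all $y\in Y$. Call the states $K[u,x]$ with $(u,x)\in P$ *old*, and the other loop states of $K$ *new*. By agreement on $T_2$ there are exactly $n$ old states, so there are at most $r^2$ new ones.

**Lemma 4.** *Let $u\$xz\in\Delta$ with $x$ quiet.*

*(a) If $x'$ is quiet and $K[u,x]=K[u',x']$, then $x'z\in D$.*

*(b) If $K[u,x]$ is old, then $x'z\in D$ for some $x'\in X$.*

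*Proof.* In case (b), choose $(u',x')\in P$ with $K[u,x]=K[u',x']$. In both cases,
$$H[u,x]\cap Y=K[u,x]\cap Y=K[u',x']\cap Y=H[u',x']\cap Y.$$
The outer equalities come from quietness or from agreement on $T_2$. By the choice of $Y$, we get $H[u,x]=H[u',x']$. Since $z\in H[u,x]\triangle K[u,x]$, it follows that $u'\$x'z\in\Delta$. □

We first obtain a coarse description of some word in $D$. The argument adapts the standard observation that factors of least representatives in a monoid are again least representatives.

**Lemma 5.** *The set $D$ contains a word $x_1\pi x_2y$ with $|x_1x_2|\le(k^2+1)\kappa$ and $y\in Y$, where either $\pi\in X$, or $\pi$ has length at most $n+r^2$ and a period at most $\kappa$.*

*Proof.* Words of $D$ are not quiet, since $\epsilon\in Y$. Let $x$ be the least word that is not quiet, ordering first by length and then lexicographically. Choose $u$ and $y\in Y$ with $u\$xy\in\Delta$. If $|x|\le(k^2+1)\kappa$, take $x_1=x$ and $\pi=x_2=\epsilon$. Assume that $x$ is longer.

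To a factorization $x=x_1\pi x_2$ with $x_1x_2\ne\epsilon$, assign the state $K[ux_1,\pi]$. Here $\pi$ is quiet and $ux_1\$\pi x_2yx_1\in\Delta$.

Suppose another such factorization, with middle part $\pi'$, has the same state. By Lemma 4(a) and rotation, $x_1\pi'x_2y\in D$. Minimality of $x$ gives $\pi\le\pi'$, and symmetry gives $\pi=\pi'$. In particular, the proper prefixes of $x$ have distinct states, so $|x|\le n+r^2$.

Now consider the factorizations with
$$0\le|x_1|\le\kappa,\qquad\kappa<|x_1x_2|\le(k^2+1)\kappa.$$
There are $(\kappa+1)k^2\kappa>r^2$ of them. If one has an old state, Lemma 4(b) and rotation let us replace its middle part by a word of $X$. Otherwise two have the same state, and hence the same middle part $\pi$. Its two occurrences start at a distance between $1$ and $\kappa$, and this distance is a period of $\pi$. □

**Tokens.** Fix $\pi$ from Lemma 5. Form an alphabet of *tokens*, consisting of the letters of $\Sigma$ and one *heavy* token for each word of $X\cup Y\cup\{\pi\}$. Letters have weight $1$ and heavy tokens have weight $\kappa$. A token word $w$ expands to a word $\overline w\in\Sigma^*$. Call $w$ *bad* if $\overline w\in D$. Rotations of bad words are bad.

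Order token words by weight, then by length, then lexicographically. This order is preserved by concatenation on either side. Let $w=w_0\cdots w_{\ell-1}$ be the least bad word. By Lemma 5 its weight is at most $c\kappa$. Thus $\ell\le c\kappa$, and at most $c$ of its positions hold heavy tokens. By minimality, none of its tokens expands to $\epsilon$.

Put $h=r+2\kappa+2$. Call a word of length $\ell$ over the tokens of $w$ *cheap* if it can be written by emitting at most $h+\kappa$ tokens, at most $c$ of them heavy, and making at most $c$ copies.

A cheap word expands to a word of $V_r$. Indeed, an emitted letter becomes a literal, and a copy of tokens becomes a copy of letters. An emitted heavy token needs at most one lookup or copy, together with at most $\kappa$ literals for the first occurrence of $\pi$. In total there are at most $h+2\kappa=r+4\kappa+2$ literals and $2c$ other instructions. The expanded length is at most $c\kappa(n+r^2)$.

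Assume from now on that no bad word is cheap. Then $e=\ell-h$ is positive. Let $p(t)$ be the number of distinct factors of length $t$ of the linear word $w$.

**Lemma 6.** *If $t\ge e$, then no factor of length $t$ occurs twice in $w$. If $\kappa\le t\le e$, then $p(t)\ge h$.*

*Proof.* If a factor of length $t\ge e$ occurred twice, we could copy its second occurrence and emit the other $\ell-t\le h$ tokens. Then $w$ would be cheap.

Next, write $w$ greedily. If the next $\kappa$ tokens exist and also occur at an earlier starting position, copy them. Otherwise emit one token. This makes at most $\ell/\kappa\le c$ copies. Each emission is at the first occurrence of a factor of length $\kappa$, or in the last $\kappa-1$ positions. Since $w$ is not cheap, $p(\kappa)>h$.

Finally, we use a known fact about factor counts [10]: if $p(t+1)<p(t)$, then $p(t+1)=\ell-t$. To see this, note that every factor of length $t$, except possibly the suffix, has a right extension. A decrease means that the suffix has none and all the others have exactly one. If some factor of length $t$ occurred twice, following these unique extensions would give a second occurrence of the suffix, which is impossible. Thus no factor of length $t$ or $t+1$ is repeated, and the fact follows.

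By induction, $p(t)\ge\min\{p(\kappa),\ell-t+1\}$ for $\kappa\le t\le\ell$. For $t\le e$, this is at least $h$. □

**Cyclic factors.** Let $w(i,t)$ be the word of $t$ tokens read cyclically from position $i$, with positions taken modulo $\ell$. Choose $u$ with $u\$\overline w\in\Delta$. For $0\le i<\ell$, put
$$u_i=u\,\overline{w(0,i)},\qquad q(i,t)=K\bigl[u_i,\overline{w(i,t)}\bigr].$$
Shift closure gives $u_i\$\overline{w(i,\ell)}\in\Delta$. Call $t$ *admissible* if $\kappa<t<\ell-\kappa$.

**Lemma 7.** *Let $t,t'$ be admissible. Then $q(i,t)$ is new. If $q(i,t)=q(j,t')$, then $t=t'$ and the word*
$$w(j,t)\,w(i+t,\ell-t)\tag{4}$$
*is bad. In that case the following also hold.*

*(a) If $0\le i,j\le\ell-t$, then $w(i,t)=w(j,t)$.*

*(b) If $\ell-t\le i,j\le\ell$, with position $\ell$ read as $0$, then $w(i+t,\ell-t)=w(j+t,\ell-t)$.*

*Proof.* Both $w(i,t)$ and its complement $w(i+t,\ell-t)$ weigh more than $\kappa$. If $\overline{w(i,t)}$ were not quiet, replacing the complement by one token from $Y$ would give a lighter bad word. Hence it is quiet. If $q(i,t)$ were old, Lemma 4(b) would let us replace $w(i,t)$ by one token from $X$, again giving a lighter bad word.

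Suppose $q(i,t)=q(j,t')$. By Lemma 4(a), either of the two factors can replace the other in the cyclic word, and the result is bad. Minimality forces equal weights, and then equal lengths. This proves that $t=t'$ and that (4) is bad.

In case (a), a rotation of (4) is the word $w$ with its ordinary factor $w(i,t)$ replaced by $w(j,t)$. Minimality gives $w(i,t)\le w(j,t)$, and symmetry gives equality.

In case (b), the two complements are ordinary factors of $w$. A rotation of (4) is the word $w$ with $w(j+t,\ell-t)$ replaced by $w(i+t,\ell-t)$. The same argument applies. □

For admissible $t$, let $n_t$ be the number of distinct states $q(i,t)$ as $i$ varies. Lemma 7 gives
$$\sum_{t\text{ admissible}}n_t\le r^2,\qquad n_t\ge\max\{p(t),\,p(\ell-t)\}.$$
If $t\le e$ or $t\ge h$, then one of $t$ and $\ell-t$ lies between $\kappa$ and $e$. Lemma 6 then gives $n_t\ge h$.

It remains to consider admissible $t$ with $e<t<h$. Now both $t$ and $\ell-t$ exceed $e$. By Lemmas 6 and 7, the map $i\mapsto q(i,t)$ is injective on each of
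$$I=\{0,\dots,\ell-t\},\qquad J=\{\ell-t+1,\dots,\ell-1\}.$$
Suppose that $q(i,t)=q(j,t)$ with $i\in I$ and $j\in J$. Let $\delta\le\ell/2$ be the cyclic distance between $i$ and $j$.

The bad word (4) is read from two arcs of the cycle. The positions that it does not use are those in the arc $[i,i+t)$ but outside the arc $[j,j+t)$. There are $\min\{\delta,t,\ell-t\}$ of them. We can write (4) by emitting each used position once and copying the positions used twice. This takes at most two copies, since two arcs intersect in at most two arcs. If $\delta\ge e$, at most $\ell-e=h$ tokens are emitted, and (4) is cheap.

Therefore $\delta<e$, so $j$ is among the first $e$ or the last $e$ elements of $J$. It follows that $n_t\ge\ell-2e=h-e$.

There are $\ell-2\kappa-1$ admissible lengths, and fewer than $h$ of them satisfy $e<t<h$. Consequently
$$r^2\ \ge\ \sum_{t\text{ admissible}} n_t\ \ge\ (h+e-2\kappa-1)\,h-eh\ =\ (r+1)\,h\ >\ r^2.$$
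This contradiction shows that some bad word is cheap. Its expansion lies in $D\cap V_r$. □

### A.2 Proof of Lemma 3

Write $R=L_\$$. If $a=0$, then $L$ is prefix-independent and $R$ has one stem state. If $a>0$, every nonempty stem state is reached by a prefix of some $s_i$. There are then at most $ga+2\le m$ stem states.

If $\Theta=\{0\}$, each loop state is $\emptyset$, $0^+$, or $0^*$. Since $n\ge3$, this case is complete.

Now let $\Theta=\Sigma^b$, so that $b\ge2\tau$. Consider the following conditions.

1. The $gb$ cyclic factors of length $\tau$ of $t_1,\dots,t_g$, one for each starting position, are pairwise distinct.
2. No $s_i$ has a suffix of length $\tau$ that is a cyclic factor of $t_i$.

Each forbidden equality has probability $\sigma^{-\tau}$. This is immediate for independently chosen words. Two factors of the same $t_i$ fit in one linear window of the cycle, because $b\ge2\tau$. Reading this window from left to right, each letter of the second factor must match an earlier letter, which gives the same probability.

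There are at most $\binom{gb}{2}+gb\le(gb)^2\le N^2$ forbidden equalities. Both conditions therefore hold with probability at least $3/4$. Assume that they do.

By condition 1, every $t_i$ is primitive. Hence $u(xy)^\omega\in C_i$ holds exactly when this word begins with $s_i$ and $xy\in\theta^+$ for a rotation $\theta$ of $t_i$. We count the nonempty states $R[u,x]$ in three cases.

- **$|ux|<a$.** For some $i$, the word $ux$ is a prefix of $s_i$, and the part of $s_i$ after $u$ is a factor of $t_i^\omega$. By condition 2, this part has length less than $\tau$. This leaves at most $g\tau^2$ pairs $(u,x)$.

- **$|ux|\ge a$ and $|x|<\tau$.** The state depends only on $x$ and the first $a$ letters of $ux$. These are determined by an index $i$, a rotation of $t_i$, and the length of $x$. This gives at most $gb\tau$ states.

- **$|ux|\ge a$ and $|x|\ge\tau$.** By condition 1, the word $x$ determines $i$ and $\theta$. The state is $\{y\mid xy\in\theta^+\}$, which depends only on $\theta$ and $|x|\bmod b$. This gives at most $gb^2$ states.

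Including the empty state, we obtain
$$n(R)\le g(b^2+b\tau+\tau^2)+1\le g(b+\tau)^2\le n.\qquad\square$$
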